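# Norm divergence of farthest-candidate splitting for linear common variational inclusions, with consequences for signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel splitting methods often compute one candidate per operator, keep the farthest one, and add a viscosity term to obtain strong convergence. We show that this term cannot be removed even for linear problems. On $\ell^2$ we construct three injective compact filters and a signal for which the parallel Tseng method, run on exact least-squares data with constant steps and without inertia or viscosity, keeps relative error at least $1-\varepsilon$ forever. Each filter alone recovers the signal in norm. For linear monotone operators that need not be self-adjoint, two operators suffice, and this number is optimal. We also find a sharp threshold. For $K\ge3$ and $1/2\le p\le1$, the iteration $x\mapsto x-A_ix$ with $i$ maximizing $\|A_i^px\|$ converges strongly for all families of $K$ positive contractions if and only if $p=1/2$.

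**MSC:** 47H05; 47J25; 41A65; 65J20; 65Y05

**Keywords:** Common variational inclusion problem; Tseng's splitting algorithm; Greedy selection; Strong convergence; Signal recovery

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. Given monotone Lipschitz mappings $F_i$ and maximal monotone operators $G_i$, the common variational inclusion problem asks for $\bar u\in\mathcal H$ with

$$0\in(F_i+G_i)\bar u,\qquad i=1,\dots,K.\tag{1.1}$$

For $K=1$, the standard tools are the forward-backward method [13] and Tseng's modification [17]. Such iterations may converge only weakly, as the examples of Genel and Lindenstrauss [6], Güler [8] and Hundal [9] show. This is why Mann and viscosity terms are added, as in Gibali and Thong [7]. Those examples are nonlinear. For one linear operator, convergence is strong without any correction [2].

For general $K$, Suparatulatorn, Cholamjiak, Gibali and Mouktonglang [16] proposed the parallel inertial Tseng type algorithm (PITTA). With zero inertia it reads

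$$\begin{aligned}
&s_k^i=(I+\gamma_k^iG_i)^{-1}(u_k-\gamma_k^iF_iu_k),\qquad t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_iu_k),\\
&i_k\in\operatorname{argmax}_i\|t_k^i-u_k\|,\qquad u_{k+1}=a_k\varphi(u_k)+(1-a_k-b_k)u_k+b_kt_k^{i_k}.
\end{aligned}\tag{1.2}$$

Here $\varphi$ is a strict contraction and $\gamma_{k+1}^i=\min\{\gamma_k^i,\lambda_i\|u_k-s_k^i\|/\|F_iu_k-F_is_k^i\|\}$, with $\lambda_i\in(0,1)$; the step is unchanged if the denominator vanishes. They proved strong convergence under assumptions that include $\sum a_k=\infty$, and applied the method to a signal observed through several linear filters.

Is the viscosity term needed when the problem is linear? Earlier results suggest that it is not. Averaging the candidates, or using them cyclically, gives strong convergence [2]. For orthogonal projections onto subspaces, the farthest-candidate rule converges strongly by the argument of Jones [10]; see Borodin and Kopecká [4]. Recent work on this rule for more general operators includes [5].

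Divergent products of projections do exist. Paszkiewicz [15] found one with five projections, and Kopecká and Müller [11] one with three; see also [12]. There, however, the order of the factors is chosen freely. Livshits and Temlyakov [14] obtained divergence by allowing the greedy choice to become increasingly inaccurate.

We prove that the exact farthest-candidate rule can itself produce a divergent order.

- Three positive trace-class operators suffice. The same holds for selection by $\|A_i^px\|$ for each $p\in(1/2,1]$ (Theorem 3.2).
- For selection by $\|A_ix\|$, two normal cocoercive operators suffice (Theorem 3.3).
- For positive contractions, selection with $p=1/2$ always converges strongly (Proposition 3.4). This part is Jones's argument.

The idea of turning a vector through a right angle by many small projections, produced by spectral thresholds, comes from [11, 12, 15]. The new ingredient is a linear relay with hysteresis, which forces the greedy rule to choose the required order. Its feedback has the right sign when $p>1/2$.

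Section 2 collects three lemmas. Section 3 contains the constructions, Sect. 4 transfers them to (1.2), and Sect. 5 discusses their scope.

## 2 Preliminaries

A *positive contraction* is a self-adjoint linear operator with $0\le A\le I$. We write $f\otimes f$ for $x\mapsto\langle x,f\rangle f$.

**Lemma 2.1.** *If $A$ is a positive contraction, $L\ge1$ is an integer and $x'=(I-A)^Lx$, then*
$$\|x\|^2-\|x'\|^2\ge\max\Big\{\langle Ax,x\rangle,\ L\langle Ax',x'\rangle,\ \tfrac12\langle\min\{LA,I\}x,x\rangle\Big\}.$$

*Proof.* For $\lambda\in[0,1]$, the number $1-(1-\lambda)^{2L}$ dominates $\lambda$, $L\lambda(1-\lambda)^{2L}$ and $\frac12\min\{L\lambda,1\}$. Apply the spectral theorem. □

**Lemma 2.2** ([1]; [3, Theorem X.1.1]). *For positive semidefinite matrices and $0<p\le1$, we have $\|A^p-B^p\|\le\|A-B\|^p$.*

**Lemma 2.3.** *Let $A_1,\dots,A_K$ be positive contractions and $x_{n+1}=x_n-A_{i_n}x_n$. Then $\sum_n\langle A_{i_n}x_n,x_n\rangle\le\|x_0\|^2$. If $A_ix_n\to0$ for every $i$, then $x_n$ converges weakly to the projection of $x_0$ onto $\bigcap_i\ker A_i$.*

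*Proof.* The first assertion follows from Lemma 2.1. Weak cluster points lie in the common kernel, and $x_n-x_0$ is orthogonal to it. □

## 3 Main results

We study the following iteration. The case $p=1$ is the farthest-candidate rule, and it is the only case used for non-self-adjoint operators.

> **Algorithm 1** (Greedy iteration of order $p$)
>
> **Initialization:** Choose $x_0\in\mathcal H$.
>
> **Step 1.** Choose any $i_n$ maximizing the *score* $\|A_i^px_n\|^2$.
>
> **Step 2.** Set $x_{n+1}=x_n-A_{i_n}x_n$ and return to Step 1.

Scores add over orthogonal direct sums. Our example is the sum of a *chain*, which carries almost all of the norm, and small *clocks*, which carry almost all of the score.

### 3.1 Parameters

Fix $p\in(1/2,1]$ and put $\kappa=(2p-1)/5$ and $q=1+\kappa/4$. Then

$$(1+\kappa)q<1+2\kappa<2p/q^4,\qquad 2p/q\ge1+4\kappa,\qquad 10/q^4>8.\tag{3.1}$$

Let $J$ be large. All $O$ and $o$ terms refer to $J\to\infty$, uniformly in the other indices, with constants depending only on $p$. For $j\ge J-1$ put

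$$N_j=\exp(q^j),\quad\theta_j=e^{-j},\quad m_j=j^2,\quad h_j=\theta_j^{6m_j},\quad r_j=N_j^{-(1+\kappa)/2}.$$

We drop $j$ when it is fixed, and set

$$T_k=N\theta^{3(m+2-k)}\quad(1\le k\le m+1),\qquad \delta_k=\theta^{3m+2k+3},\quad S_k=\delta_kN_{j-1}\quad(1\le k\le m).$$

For fixed $C,c>0$, we have $\theta^{Cm}=N^{-o(1)}$, whereas $e^{-c/\theta}$ is *negligible*, meaning smaller than every fixed power of $1/N$. Define

$$D(\alpha)=\sum_{k=1}^m\delta_ke^{-\alpha/T_k}+\delta_m(1-e^{-\alpha/T_{m+1}}),\qquad B(\beta)=e^{-1}-e^{-\beta/N_{j-1}},$$

and $\psi=B(\beta)+D(\alpha)$. Since $T_{k+1}=\theta^{-3}T_k$ and $\delta_{k+1}=\theta^2\delta_k$, we have

$$\begin{gathered}0<D\le2\delta_1,\qquad D(\lceil T_{k-1}/\theta\rceil)\le2\delta_k\quad(2\le k\le m),\\ D(\lceil T_m/\theta\rceil)=o(\delta_m),\qquad D\ge0.6\delta_m\ \text{ on }[T_{m+1},\infty),\end{gathered}\tag{3.2}$$

$$\begin{gathered}|D'|\le1/N_{j-1},\qquad D'<0\ \text{ on }[0,2T_m],\\ \delta_k/(8T_k)\le-D'\le\delta_k/T_k\ \text{ on }[T_k,2T_k]\quad(k\le m).\end{gathered}\tag{3.3}$$

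### 3.2 The clocks

Clock $j$ has coordinates $x=(w,z)$, where $w\in\mathbb R^2$ and $z=(z_0,\dots,z_{m+1},z_*)$. Put

$$\nu=p+\tfrac12,\quad\zeta=\frac{\theta}{2-\theta},\quad\chi=\frac{1-\theta}{2-\theta}(\nu-1-\zeta)\Big(2p-\frac{\nu}{1+\zeta}\Big),\quad\eta=\theta\sqrt{h/\chi}.$$

Here $\chi=\frac12(p-\frac12)^2+o(1)>0$. For $s\in\{-1,0,1\}$, let

$$\Theta_s=\theta\exp\left(-s\eta\begin{pmatrix}0&1\\1&0\end{pmatrix}\right).$$

Define linear maps by

$$\phi(z)=e^{-1}z_0-z_*+\sum_{k=1}^m\delta_kz_k+\delta_m(z_0-z_{m+1}),$$
$$L_{\pm1}z=r\big(z_0\pm\theta^2\phi(z),\ \pm\nu\eta z_0\big),\qquad L_0z=r(-z_0,0),\qquad R_sx=w-L_sz.$$

Define diagonal matrices by $\Lambda_0=0$ and

$$I-\Lambda_1=e^{-1/(\theta N)}\operatorname{diag}(1,e^{-1/T_1},\dots,e^{-1/T_{m+1}},1),\qquad I-\Lambda_{-1}=\operatorname{diag}(1,\dots,1,e^{-1/N_{j-1}}).$$

The clock operators are

$$C_s=C_{j,s}=R_s^*\Theta_sR_s+(0\oplus\Lambda_s)+N^{-10}I.$$

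They are positive definite, with trace $O(\theta)$. The initial state is $w=(-r\theta\zeta,0)$, $z=(\theta,\dots,\theta)$.

A *round of sign* $s=\pm1$ applies $I-C_s$ and then $I-C_0$. Let $\alpha$ and $\beta$ count the completed rounds of signs $1$ and $-1$. Let $\mu\in[-1,1]$ start at zero and be updated after each round by

$$\mu\leftarrow(1-\theta)^2\mu+\theta(2-\theta)s.\tag{3.4}$$

**Lemma 3.1.** *Put $c=r\theta e^{-\alpha/(\theta N)}$, $E=N^{-1-2\kappa}$ and $\Sigma_s=\|C_s^px\|^2$. For every sequence of signs, the following hold during the first $N$ rounds.*

1. *All scores $\Sigma_s$ are $O(r^2)$.*
2. *At the start of a round, $\Sigma_{\pm1}-\Sigma_0\ge\theta^{2p+1}c^2-O(E)$. In its middle, the same bound holds for $\Sigma_0-\Sigma_{\pm1}$.*
3. *At the start of a round,*
$$\Sigma_1-\Sigma_{-1}=(4+o(1))\theta^{2p+2}c^2\big[\psi+h\mu+O(h\theta^2)\big]+O(E).$$

*Moreover, $\|x\|\le e^{-\alpha/(4\theta N)}$ at all times.*

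*Proof.* First consider the ideal system

$$W\leftarrow W-\Theta_s(W-\tau_s),\qquad\tau_{\pm1}=(1\pm\theta^2\psi,\pm\nu\eta),\qquad\tau_0=(-1,0),$$

started at $(-\zeta,0)$. Write $W=(V,\eta U)$. Since $\|I-\Theta_s\|\le1-\theta/2$, we have $W=O(1)$. The second coordinate of the recursion then gives $U=O(1)$. A step of sign $s=\pm1$ gives

$$V'=(1-\theta)V+\theta+O(\theta^3),\qquad U'=(1-\theta)U+\theta s(\nu-1+V)+O(\theta^3).$$

A step with $s=0$ gives $V'=(1-\theta)V-\theta$ and $U'=(1-\theta)U$. Hence $V=\zeta+O(\theta^2)$ in the middle of each round, while at its start

$$V=-\zeta+O(\theta^2),\qquad U=\frac{1-\theta}{2-\theta}(\nu-1-\zeta)\mu+O(\theta^2).\tag{3.5}$$

Set $\bar\Sigma_s=\theta^{-2p}\|\Theta_s^p(W-\tau_s)\|^2$. Then

$$\bar\Sigma_{\pm1}-\bar\Sigma_0=-4V+O(\theta^2).\tag{3.6}$$

Direct expansion gives

$$\bar\Sigma_1-\bar\Sigma_{-1}=4\cosh(2p\eta)\big[(1-V)\theta^2\psi-\eta^2\nu U\big]+4\eta\sinh(2p\eta)\big[(1-V)U-\nu\theta^2\psi\big].$$

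Factor out the coefficient of $\theta^2\psi$. By (3.5) and $\eta^2\chi=\theta^2h$, at the start of a round this equals

$$(4+o(1))\Big[\theta^2\psi+\eta^2U\Big(2p-\frac{\nu}{1-V}\Big)+O(\eta^4)\Big]=(4+o(1))\theta^2\big[\psi+h\mu+O(h\theta^2)\big].\tag{3.7}$$

Now consider the actual system. We have $\|x\|\le1$, $\|L_s\|\le2r$ and

$$w'=w-\Theta_s(w-L_sz)-N^{-10}w,\qquad z'=(I-\Lambda_s)z+L_s^*\Theta_sR_sx-N^{-10}z.$$

The first recursion gives $w=O(r)$, so $z'=(I-\Lambda_s)z+O(r^2)$. Let $\bar z$ solve this recursion without the error term. Then $\|z-\bar z\|=O(Nr^2)=O(N^{-\kappa})$ and $L_s\bar z=c\tau_s$. Each step changes $c$ by at most $r/N$. Therefore $d=\|w-cW\|$ satisfies $d'\le(1-\theta/2)d+O(\theta rN^{-\kappa})$, and

$$R_sx=c(W-\tau_s)+O(rN^{-\kappa}).$$

The map $\hat R_s=(R_sR_s^*)^{-1/2}R_s$ satisfies $\hat R_s\hat R_s^*=I$ and $\|\hat R_s-R_s\|=O(r^2)$. Thus $\|C_s-\hat R_s^*\Theta_s\hat R_s\|=O(1/N_{j-1})$. Lemma 2.2 and (3.1) give

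$$\|C_s^px\|=\|\Theta_s^pR_sx\|+O(r^2+N_{j-1}^{-p})=c\|\Theta_s^p(W-\tau_s)\|+O(rN^{-\kappa}).$$

So $\Sigma_s=\theta^{2p}c^2\bar\Sigma_s+O(E)$, and assertions 1–3 follow from (3.6) and (3.7).

Finally, $\Lambda_1\ge I/(2\theta N)$ and $\|x\|^2\le2\|R_1x\|^2+2\|z\|^2$. Hence $C_1\ge I/(4\theta N)$, which proves the last assertion. □

The term $h\mu$ favors the sign used most recently. It will force long runs of equal signs.

### 3.3 The chain

Let $\mathcal Y$ have an orthonormal basis consisting of $e_j$ and $f_{j,k}$, for $j\ge J$ and $1\le k\le m_j$. Put

$$X_j=\operatorname{span}_kf_{j,k},\qquad X_{J-1}=\{0\},\qquad Y_j=X_j\oplus\mathbb Re_{j+1}\oplus X_{j+1}.$$

Sums over $f_{J-1,k}$ are empty. Define

$$v_{j,k}=\cos\frac{k\pi}{2m_j}\,e_j+\sin\frac{k\pi}{2m_j}\,e_{j+1}+\frac{f_{j,k}}{m_j},\qquad g_j=e_j-\sum_{i=j-1}^{j}\sum_km_i\langle v_{i,k},e_j\rangle f_{i,k}.$$

Every $g_j$ is orthogonal to every $v_{i,k}$, and $\|g_j\|^2\le1+2m_j^3$. Choose weights

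$$d_{j,k}=\frac{\theta_j^2}{T_{j,k}}\ \ (k<m_j),\qquad d_{j,m_j}=\frac{\theta_j}{N_j},\qquad d'_{j,k}=\frac{\theta_j}{S_{j,k}},\qquad\omega_j=\frac1{\theta_jS_{j,m_j}}.$$

For $j\ge J-1$, set

$$M_j=\sum_kd_{j,k}\,f_{j,k}\otimes f_{j,k}+\sum_kd'_{j+1,k}\,f_{j+1,k}\otimes f_{j+1,k}+\omega_{j+1}\,g_{j+1}\otimes g_{j+1}.$$

The vectors in this formula form a basis of $Y_j$ with condition number polynomial in $j$. Consequently,

$$\text{all eigenvalues of }M_j|_{Y_j}\text{ are }N_j^{-1+o(1)},\qquad\|M_{j-1}\|\le\theta_j^{-5m_j-5}/N_{j-1}.\tag{3.8}$$

Let $P_0=0$ and $P_\sigma=\sum_{(-1)^j=\sigma}M_j$ for $\sigma=\pm1$. The blocks in each sum are mutually orthogonal. Let $\Delta$ multiply $e_j$ and $X_j$ by $N_j^{-10}$; its only purpose is to make the operators injective.

### 3.4 Divergence and convergence theorems

**Theorem 3.2.** *Let $1/2<p\le1$, $K\ge3$ and $0<\varepsilon<1$. There are injective positive operators $A_1,\dots,A_K$ on $\ell^2$, each of trace at most $\varepsilon$, and a unit vector $x_0$ such that Algorithm 1 satisfies*
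$$x_n\rightharpoonup0,\qquad\|x_n\|\ge1-\varepsilon\quad\text{for all }n,$$
*however ties are broken.*

*Proof.* On the direct sum of $\mathcal Y$ and the clocks $j>J$, put

$$A_\sigma=(P_\sigma+\Delta)\oplus\bigoplus_{j>J}C_{j,(-1)^j\sigma},\qquad\sigma\in\{-1,0,1\}.$$

These operators are positive and injective, with trace $o(1)$. For $K>3$, add copies of $A_0/2$, which are never selected. Start the clocks in their initial states and the chain component $y$ at $v_{J,m_J}$. The initial norm is $1+o(1)$, and we may normalize at the end by homogeneity.

Since $\|A_\sigma^px\|^2\le\langle A_\sigma x,x\rangle$, Lemma 2.3 gives $x_n\rightharpoonup0$. It remains to show that $\|y\|\ge1-o(1)$ forever.

A round now means a step with $A_{\pm1}$ followed by a step with $A_0$. A *run* is a maximal sequence of rounds of equal sign. In *stage* $j>J$, call $(-1)^j$ the *leader* and the opposite sign the *follower*. Let $\alpha$ and $\beta$ count their rounds since time zero. Stage $J+1$ starts at time zero. Stage $j$ ends, and stage $j+1$ starts, when $\alpha=\lceil N_j/2\rceil$.

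Claims 1–3 prove the following statement by induction on time.

> **(H)** The steps so far form rounds. During each stage $i$, the follower count is at most $2N_{i-1}$, and every run that ends has length at least $\theta_ih_iN_{i-1}$. Each completed stage contains at least two complete runs.

Suppose that (H) holds up to a time in stage $j$. Fewer than $N_j$ rounds have then elapsed.

**Claim 1.** *All chain scores are $O(N_j^{-1-2\kappa})$, and $\|\Delta y\|\le N_j^{-8}$.*

We first show that the coordinates in $X_i$ and $e_i$, for $i\le j-4$, have negligible total norm. This is vacuous unless $j\ge J+4$. In that case the last two completed runs have length at least $N_{j-2}^{1-o(1)}$.

By (3.8), each of these runs makes the component in the blocks $Y_i$ of its own sign, with $i\le j-3$, negligible. Every $X_i$ belongs to a block of each sign. The coordinate $e_{i+1}$ cannot increase in absolute value during a run of sign opposite to $(-1)^i$. Thus, when the current run began, the coordinates in $X_i$ and $e_{i+1}$ were negligible for all $i\le j-3$.

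The current run acts by contractions on the blocks of its own sign and on the remaining lines $\mathbb Re_i$. This proves the assertion about $i\le j-4$. The other blocks of $P_\sigma+\Delta$ have norm at most $N_{j-4}^{-1+o(1)}$, and the other entries of $\Delta$ are at most $N_{j-4}^{-10}$. Now use (3.1).

**Claim 2.** *The steps continue to form rounds. Write $s=1$ if the next round uses the leader and $s=-1$ otherwise. With $\psi,\mu$ referring to clock $j$,*

$$s(\psi+h\mu)\ge-O(h\theta^2)\quad\text{if }\alpha\le T_{m+1},\tag{3.9}$$
$$s=1\quad\text{if }\psi\ge2h.\tag{3.10}$$

The last assertion of Lemma 3.1 makes all earlier clocks negligible. Indeed, the leader of clock $j-1$ has been used at least $N_{j-1}/2$ times, and the leader of each older clock at least $N_{j-2}/2$ times. Clocks beyond $j+1$ contribute $O(r_{j+2}^2)$.

Clock $j+1$ has $c=(1-o(1))r_{j+1}\theta_{j+1}$. Its follower count is $\alpha\le\lceil N_j/2\rceil$, so its value of $\psi$ is below $-0.1$. It therefore favors both the round structure and the leader of stage $j$, with margins $r_{j+1}^2N_j^{-o(1)}$. By (3.1), these margins dominate the chain, the errors $O(E)$, and all clocks other than $j$ and $j+1$.

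Up to its error $O(E)$, clock $j$ also favors the round structure, and it favors the leader if $\psi\ge2h$. This proves the first assertion and (3.10).

If $\alpha\le T_{m+1}$, clock $j$ has $c=(1-o(1))r_j\theta_j$. All other contributions are then absorbed in the term $O(h\theta^2)$ of Lemma 3.1(3). This proves (3.9).

Let $n_{j,0}$ be the start of the first leader round of stage $j$. For $1\le k<m$, let $n_{j,k}$ be the time at which $\alpha$ reaches $\lceil T_k/\theta\rceil$. Put $n_{j,m}=n_{j+1,0}$.

**Claim 3.** *Statement (H) persists and every stage ends. For $1\le k\le m$:*

*(a) At most $7S_k$ follower rounds occur in stage $j$ after $n_{j,k-1}$.*

*(b) While $T_k\le\alpha\le2T_k$, there are at least $\delta_k/(40h)$ complete leader runs. Each has length at least $hT_k/\delta_k$ and is followed by a run of length between $hN_{j-1}$ and $6hN_{j-1}$.*

Initially $\psi<-0.1$, and this remains true until $\beta$ reaches $0.6N_{j-1}$. So the stage begins with a follower run of length at least $N_{j-1}/20$.

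Suppose a switch to sign $s$ occurs with $\alpha\le T_{m+1}$. The preceding run was long, so (3.4) gives $\mu=-s+O(\theta^2)$ at the switch and one round earlier. By (3.3), each round changes $\psi$ by at most $1/N_{j-1}$. Applying (3.9) to both rounds yields

$$s\psi=h(1+O(\theta^2))\quad\text{at the switch}.\tag{3.11}$$

After the first round of the new run, $s\mu\ge-1+3\theta$ for the rest of that run. So (3.9) forbids another switch until $\psi$ has changed by more than $\theta h$. This takes at least $\theta hN_{j-1}$ rounds, as (H) requires.

While $\alpha\le T_{m+1}$, a follower round requires $\psi\le h(1+o(1))$, and a leader round requires $\psi\ge-h(1+o(1))$. Follower rounds increase $B$ and leave $D>0$ unchanged. Thus $B\le2h$, and from the first switch on,

$$-D(\alpha)-2h\le B(\beta)\le2h.\tag{3.12}$$

In particular, $\beta=(1+o(1))N_{j-1}$, and each follower round increases $B$ by $(e^{-1}+o(1))/N_{j-1}$.

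At $\alpha=\lceil T_m/\theta\rceil$, (3.2) and (3.12) give $B\ge-o(\delta_m)$. Since $B$ never decreases, $\psi\ge\delta_m/2\ge2h$ whenever $\alpha\ge T_{m+1}$. By (3.10), the leader then runs until the stage ends. This run continues as the initial follower run of the next stage.

By (3.2) and (3.12), the number of follower rounds after $n_{j,k-1}$ is at most $3N_{j-1}(2\delta_k+4h)\le7S_k$. This proves (a).

For $\alpha\le2T_m$, leader rounds decrease $\psi$, so $|\psi|\le2h$ after the first switch. By (3.3), at most $32hT_k/\delta_k$ consecutive leader rounds fit in $[T_k,2T_k]$. This gives the number of runs in (b). By (3.11), a complete run changes $\psi$ by $(2+o(1))h$, which gives the stated lengths. All parts of (H) follow.

**Claim 4.** *If $\Pi$ is the orthogonal projection onto $\mathbb Rv_{j,k}$, then*
$$y(n_{j,k})=\Pi y(n_{j,k-1})+O(\theta^{1/3}).\tag{3.13}$$

Write $v=v_{j,k}$. The interval in question ends within $2N_j$ rounds of time zero. By Claim 1, deleting $\Delta$ on it changes $y$ by $O(N_j^{-7})$, so we work with $P_{\pm1}$ alone. Throughout, $\|y\|\le2$.

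A leader step moves $v$ by at most $d_{j,k}$, and a follower step by at most $d'_{j,k}$. There are at most $2T_k/\theta$ leader rounds if $k<m$, and at most $2N_j$ if $k=m$. With Claim 3(a), these displacements sum to $O(\theta)$. Hence every product over a subinterval fixes $v$ up to $O(\theta)$. By self-adjointness, $\langle y,v\rangle$ also changes by only $O(\theta)$.

Among the disjoint pairs of runs in Claim 3(b), one decreases $\|y\|^2$ by at most $160h/\delta_k$. Let $\tilde y$ be the state between its leader run and its follower run. By (3.8), the follower length $L$ satisfies $L\|M_{j-1}\|\le1$, and $LM_i\ge I$ on $Y_i$ for $i\le j-3$. Lemma 2.1 gives

$$\langle P_{(-1)^j}\tilde y,\tilde y\rangle\le160/T_k,\qquad\langle M_{j-1}\tilde y,\tilde y\rangle\le320/S_k.\tag{3.14}$$

It also bounds the squared norm in the older follower blocks by $320h/\delta_k\le\theta$. The first inequality in (3.14) and (3.8) give the same bound $\theta$ for the older leader blocks. Thus the coordinates in $X_i,e_i$ with $i<j$ have total norm $O(\sqrt\theta)$.

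The coordinates with $i\ge j+2$ started at zero. Their norm is at most $O(N_j\sup_{i>j}\|M_i\|)=O(\theta)$.

By the choice of weights, each of

$$d_{j,l}T_k\ \ (l<k),\qquad d'_{j,l}S_k\ \ (l>k),\qquad d'_{j+1,l}T_k,\qquad\omega_jS_k,\qquad\omega_{j+1}T_k$$

is at least $1/\theta$. So (3.14) shows that $\tilde y$ has inner product $O(\sqrt\theta)$ with $g_j$, $g_{j+1}$, all $f_{j+1,l}$, and all $f_{j,l}$ with $l\ne k$. The vector $v$ is orthogonal to all of these.

Subtract from $\tilde y$ the multiple of $v$ with the same $f_{j,k}$ coordinate. The definitions of $g_j$ and $g_{j+1}$ bound the remaining $e_j$ and $e_{j+1}$ coordinates by $O(m^2\sqrt\theta)$. Therefore $\tilde y$ is within $O(\theta^{1/3})$ of $\mathbb Rv$. The remaining steps are contractions that nearly fix $v$, and (3.13) follows.

To finish, note that the initial run has at most $2N_J$ rounds and moves $v_{J,m_J}$ by $O(\theta_J)$. Consecutive vectors $v_{j,k}$ in lexicographic order make an angle $O(1/m_j)$. By (3.13), the total loss of norm is at most

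$$O(\theta_J)+\sum_{j>J}m_j\,O\big(m_j^{-2}+\theta_j^{1/3}\big)=O(1/J).$$

Since $\|y\|$ is nonincreasing, the bound holds at every step. Take $J$ large. □

Without self-adjointness, rotations can replace the third operator.

**Theorem 3.3.** *For $0<\varepsilon<1$, there are two injective compact normal operators on real $\ell^2$ satisfying $\|A_ix\|^2\le\varepsilon\langle A_ix,x\rangle$, and a unit vector $x_0$, such that Algorithm 1 with $p=1$ has $x_n\rightharpoonup0$ and $\inf_n\|x_n\|\ge1-\varepsilon$, however ties are broken.*

*Proof.* In this proof put, for $j\ge J$,

$$N_j=\exp(1.01^j),\qquad c_j=N_j^{-1.2},\qquad\Omega_j=N_j^{-0.55},\qquad\rho_j=\frac{\log(c_j/c_{j+1})}{2N_j}.$$

Take a chain with orthonormal basis $(e_j)_{j\ge J}$ and one real plane $\mathbb C$ for each $j$. Call $\sigma=(-1)^j$ the leader of $j$, and define $I-A_\sigma$ as follows.

- On $\operatorname{span}(e_j,e_{j+1})$, the leader of $j$ rotates $e_j$ toward $e_{j+1}$ by $\pi/(2N_j)$ and multiplies by $\exp(-N_j^{-1.005})$. On $e_J$, the other operator multiplies by $e^{-1/N_J}$.
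- On plane $j$, the leader multiplies by $e^{-\rho_j+\mathrm i\Omega_j}$ and the other operator by $e^{-\rho_j}$.

The eigenvalues of $A_\sigma$ have the form $1-e^{-\rho\pm\mathrm i\omega}$, with $\rho>0$ and $\rho^2+\omega^2=o(\rho)$, and they tend to zero. This gives the stated operator properties. They imply $\sum_n\max_i\|A_ix_n\|^2<\infty$, and hence $x_n\rightharpoonup0$.

Start the chain at $y=e_J$, and plane $j$ at a point $z_j$ with $2e^{-\rho_j}(1-\cos\Omega_j)|z_j|^2=c_j$. Then $|z_j|^2\sim N_j^{-0.1}$, so the initial norm is $1+o(1)$.

Regardless of earlier choices, at step $n$ the planes favor the leader of $j$ by

$$\Psi(n)=\sum_i(-1)^{i-j}c_ie^{-2\rho_in}.$$

Write $N=N_j$. On $[2N_{j-1},2N]$, or on $[0,2N]$ if $j=J$,

$$\Psi(n)/c_{j+1}=e^{2\rho_j(N-n)}\big(1+O(N^{-0.009})\big)-1+O(N^{-0.009}).$$

For $|n-N|\le N^{0.995}$, termwise differentiation gives $\Psi'(n)=-(2+o(1))\rho_jc_{j+1}\le-N^{-2.212}$. So there is a window $W_j$ of at most $N^{0.32}$ steps, within $N^{0.995}$ of $N$, such that on the stated interval $\Psi>N^{-1.9}$ before $W_j$ and $\Psi<-N^{-1.9}$ after it.

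Let $Q_i$ project onto $\operatorname{span}\{e_l:l\le i\}$. Assume inductively that $\|Q_{j-3}y\|\le1/N$ at the end of $W_{j-1}$; this is trivial at time zero for $j=J$. While this bound holds, both chain scores are $O(N_{j-3}^{-2})<N^{-1.9}$. The leader of $j$ commutes with $Q_{j-3}$ and so preserves the bound. It is therefore selected until $W_j$, and this run makes $Q_{j-1}y$ negligible.

Any step increases $\|Q_iy\|$ by at most $2\|Q_{i+1}y\|/N_i$. Hence, throughout $W_j$,

$$\|Q_{j-1}y\|=O(N^{-0.67}),\qquad\|Q_{j-2}y\|=O(N^{-1.33})\le1/N_{j+1}.$$

This closes the induction.

The run has length $N(1+O(N^{-0.005}))$, so together with $W_j$ it maps $e_j$ to $e_{j+1}+O(N^{-0.005})$. All steps are contractions. At the end of $W_j$ we thus have $\|y-e_{j+1}\|\le\sum_{i\ge J}O(N_i^{-0.005})=o(1)$. Take $J$ large and normalize. □

The next result adapts the argument of Jones [10].

**Proposition 3.4.** *Let $A_1,\dots,A_K$ be positive contractions and $x_{n+1}=x_n-A_{i_n}x_n$. Suppose that, for some $c>0$,*
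$$\langle A_{i_n}x_n,x_n\rangle\ge c\max_i\langle A_ix_n,x_n\rangle\quad\text{for all }n.$$
*Then $x_n$ converges strongly to the projection of $x_0$ onto $\bigcap_i\ker A_i$.*

*Proof.* Subtract that projection and put $E_n=\langle A_{i_n}x_n,x_n\rangle$. By Lemma 2.3, $\sum E_n\le\|x_0\|^2$ and $x_n\rightharpoonup0$. The Cauchy–Schwarz inequality gives $|\langle A_{i_k}x_k,x_n\rangle|\le\sqrt{E_kE_n/c}$. Therefore

$$\|x_n\|^2=\langle x_0,x_n\rangle-\sum_{k<n}\langle A_{i_k}x_k,x_n\rangle\le\langle x_0,x_n\rangle+\|x_0\|\sqrt{nE_n/c}.$$

Now $\liminf nE_n=0$ and $\|x_n\|$ is nonincreasing. □

Together with Theorem 3.2, this gives the threshold.

**Corollary 3.5.** *Fix $K\ge3$ and $p\in[1/2,1]$. Algorithm 1 converges strongly for all positive contractions $A_1,\dots,A_K$ on $\ell^2$ and all starting points if and only if $p=1/2$.*

## 4 Application to signal recovery

Let a signal $x^\dagger$ be observed exactly through bounded linear filters, $y_i=H_ix^\dagger$. Take $F_iu=H_i^*(H_iu-y_i)$ and $G_i=0$. In (1.2), let $b_k=b(1-a_k)$ with $b\in(0,1]$, which is the form used in the experiments of [16]. Assume

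$$\gamma_1^i\|H_i\|^2\le\lambda_i<1.\tag{4.1}$$

The adaptive steps then stay constant. Put

$$B_i=\gamma_1^iH_i^*H_i,\qquad A_i=b(B_i-B_i^2).$$

We have $b(u_k-t_k^i)=A_i(u_k-x^\dagger)$. Thus, when $a_k=0$, the errors follow Algorithm 1 with $p=1$.

**Corollary 4.1.** *Fix $K\ge3$, $\varepsilon\in(0,1)$ and the parameters $b,\lambda_i,\gamma_1^i$. There are injective Hilbert–Schmidt filters on $\ell^2$ satisfying (4.1), and a signal $x^\dagger\ne0$, with the following properties.*

*(i) If $a_k=0$ and $u_1=0$, then $u_k\rightharpoonup x^\dagger$, but $\|u_k-x^\dagger\|\ge(1-\varepsilon)\|x^\dagger\|$ for all $k$.*

*(ii) In the same setting, using any one filter, using the filters cyclically, or averaging their candidates gives $u_k\to x^\dagger$.*

*(iii) For zero data, $\varphi=0$, $u_1=-x^\dagger$ and $a_k\in[0,1)$, iteration (1.2) converges strongly if and only if $\sum a_k=\infty$.*

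*Proof.* Take $A_i$ and $x_0$ from Theorem 3.2 with $p=1$ and sufficiently small trace. Set

$$B_i=\tfrac12\big(I-(I-4A_i/b)^{1/2}\big),\qquad H_i=(B_i/\gamma_1^i)^{1/2},\qquad x^\dagger=-x_0.\tag{4.2}$$

Then $A_i/b\le B_i\le2A_i/b$, which gives the properties of the filters and (i).

Each method in (ii) iterates on the error an averaged linear map whose only fixed point is zero. Such iterations converge strongly [2].

In (iii), homogeneity gives $u_k=\prod_{l<k}(1-a_l)\,x_{k-1}$, where $(x_n)$ is generated by Algorithm 1. Hence $u_k\rightharpoonup0$, and $\|u_k\|\to0$ exactly when the product tends to zero. □

By (i), no stopping rule can rescue the uncorrected method, even with exact data.

Applying the first formula of (4.2) to Theorem 3.3 gives the same conclusions for two monotone mappings $F_iu=B_i(u-x^\dagger)/\gamma_1^i$, with $F_iu=B_iu/\gamma_1^i$ in (iii). These mappings are monotone because $B_i$ is normal and an eigenvalue $a$ of $A_i$ becomes $a/b+O(|a|^2)$, which has positive real part when $\varepsilon$ is small. One linear operator cannot give such an example [2].

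For least squares, changing the selection rule removes the need for viscosity.

**Corollary 4.2.** *Consider finitely many bounded filters with exact data, satisfying (4.1), and let $a_k=0$. If the selection in (1.2) is replaced by*
$$i_k\in\operatorname{argmax}_i\|H_iu_k-y_i\|,$$
*then $u_k$ converges strongly to the common solution nearest to $u_1$. The original rule has this property if every $H_i$ has closed range.*

*Proof.* The quantity $\langle A_ix,x\rangle$ lies between $b\gamma_1^i(1-\lambda_i)\|H_ix\|^2$ and $b\gamma_1^i\|H_ix\|^2$. If the ranges are closed, it is also comparable to $\|A_ix\|^2$. Proposition 3.4 applies in both cases. □

## 5 Discussion

Farthest-candidate selection can destroy strong convergence for linear problems on which every operator, used alone, succeeds. The hypothesis $\sum a_k=\infty$ in [16] therefore cannot be dropped, even for least squares with three compact filters. For consistent least squares with constant steps, selecting the largest residual makes the viscosity term unnecessary.

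The counterexamples are necessarily infinite-dimensional. They use zero inertia and no $\ell^1$ penalty. For the farthest-candidate rule we have not settled the case of exactly two self-adjoint operators: two suffice for divergence without self-adjointness, and three suffice with it.
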